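# Recovery in Imitation Learning: The Price of Short Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Spencer et al. (2021) show that cached demonstrations and a simulator give regret $O(T\epsilon)$ when the learner's policy class can return to the expert's distribution in one step. They ask whether this requirement can be weakened. We determine how far.

Suppose that recovery takes $k$ steps, there are $A$ actions, and the learner can jointly train $h<k$ policies on any loss it chooses. For fixed $k$ and large $A$, the optimal regret of a learner that deploys policies from its class is of order
$$T\epsilon\cdot A^{(k-h)+(k-2h)+\cdots},$$
capped by the regret of behavior cloning. The sum runs over positive terms, so training one policy at a time costs a factor $A^{k(k-1)/2}$. If the trained policies may be combined arbitrarily, the optimal factor is $A^{k-h}$, and one bit of memory attains it. If recovery only restores the expert's moments, then $\Omega(T^2\epsilon)$ regret is unavoidable, already for $k=2$. The lower bounds hold for learners that know the dynamics, the cost and the expert. They persist until the number of training calls is proportional to the size of the class.

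## 1. Introduction

An imitation learner that cannot represent its demonstrator will make mistakes. Whether an error rate $\epsilon$ costs $T\epsilon$ or $T^2\epsilon$ over a horizon $T$ depends on whether it learns to undo them.

Consider a car that has drifted onto the shoulder. If one steering correction returns it to its lane, a simulator can teach that correction by comparing the next state with the demonstrations. Now suppose the car must reverse, turn and then pull forward. No part of this maneuver looks useful until the other parts are in place. The policy class may contain all three parts, and training them one at a time may still fail to assemble them.

Spencer et al. (2021) handle the first situation in their ALICE framework, using the FAIL loss of Sun et al. (2019). They observe that this loss can compound errors when recovery takes longer, and they close by asking for methods that need less than one-step recoverability. We answer this question for all methods that search the policy class by loss minimization.

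The main idea is that late steps of a maneuver can be harder to find than early ones. A policy for step $j$ may continue only from the one history, out of roughly $A^{j-1}$, that it expects. Unrelated policies then complete the maneuver with probability about $A^{-1}A^{-2}\cdots A^{-(k-1)}$, far less often than random actions would. Secret sharing lets us hide the compatible policies from any procedure that examines only $h$ at a time.

We make three contributions:

1. We prove lower bounds for every recovery time $k$ and lookahead $h<k$, both for learners that stay in their class and for arbitrary ensembles.
2. We give algorithms that match both exponents exactly.
3. We show that under the moment-based notion of recovery used by Spencer et al., one step beyond the lookahead brings back quadratic compounding.

## 2. Preliminaries: The Recovery Problem

We consider a finite MDP with $A$ actions, horizon $T$ and state cost $c(s)\in[0,1]$. The expected total cost of a policy is $J(\pi)$, and its *regret* is $J(\pi)-J(\pi^*)$. The expert $\pi^*$ is Markov and has state distribution $\rho^*_t$ at time $t$. The learner has a finite class $\Pi$ of deterministic policies, with held-out errors
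$$\ell_t(\pi)=\Pr_{s\sim\rho_t^*,\,a\sim\pi^*(s)}[\pi(s)\ne a].$$

We write $\rho P_{\pi_{1:k}}$ for the distribution reached by playing $\pi_1,\dots,\pi_k$ from $\rho$. A class $\mathcal F$ of functions on states defines the moment distance
$$d_{\mathcal F}(\rho,\rho')=\sup_{f\in\mathcal F}|\mathbb E_\rho f-\mathbb E_{\rho'}f|.$$
Taking all $[0,1]$-valued functions gives total variation, $\mathrm{TV}$. Like Spencer et al., we work in the infinite data regime, where the demonstrations and the simulator provide exact distributions. Throughout, $0<\epsilon<1$ and $k\le T$.

Two known results frame the problem.

**Theorem 1** (Ross & Bagnell, 2010). *If $\ell_t(\pi_t)\le\epsilon$ for every $t$, then $\pi_1,\dots,\pi_T$ has regret at most $T\min\{1,T\epsilon\}$.*

**Theorem 2** (Theorem 5 in Spencer et al., 2021). *Let $\mathcal F$ contain the expert's value functions. Suppose that for every $t$ and $\rho$, some $\pi\in\Pi$ has $d_{\mathcal F}(\rho P_\pi,\rho^*_{t+1})\le\epsilon$. Then forward training on this distance has regret at most $2T(\epsilon+\epsilon_{\rm be})$.*

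Here $\epsilon_{\rm be}$ is the inherent Bellman error. It is the largest sup-norm distance to $\mathcal F$ of a function $s\mapsto\mathbb E[f(s')\mid s,\pi^*]$ with $f\in\mathcal F$. We extend the hypothesis of Theorem 2 to $k$ steps.

**Definition 2.1** (Recoverability). An instance is *$(k,\epsilon)$-recoverable* if, for every $t\le T-k+1$ and every state distribution $\rho$, there are $\pi_1,\dots,\pi_k\in\Pi$ with
$$\ell_{t+j-1}(\pi_j)\le\epsilon\ \text{ for all } j,\qquad d(\rho P_{\pi_{1:k}},\rho^*_{t+k})\le k\epsilon .$$
We say *in state* when $d=\mathrm{TV}$ and *in moments* when $d=d_{\mathcal F}$.

The first condition keeps the maneuver from disturbing trajectories that are already on track.

**Definition 2.2** (Reduction). An *$h$-step reduction* accesses $\Pi$ only through an oracle. In each call it submits a real-valued loss on $h$-tuples of policies and receives a minimizer over $\Pi^h$. The losses are arbitrary and may be chosen adaptively and at random. Tie-breaking is part of the instance. The reduction then deploys the policies it received in one of two ways.

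- **In class.** It draws a sequence of $T$ received policies, from any distribution, and plays them in order.
- **As an ensemble.** At each step, a controller sees the action proposed by every received policy and chooses any action. It may use randomness and unlimited memory.

With a loss minimizer as the base learner, behavior cloning (BC), DAgger (Ross et al., 2011), PSDP (Bagnell et al., 2003) and the ALICE algorithms are 1-step reductions that deploy in class. Stochastic mixtures are also in class. Voting and stacking produce ensembles.

**Problem 1.** *What is the smallest regret that an $h$-step reduction can guarantee under $(k,\epsilon)$-recoverability?*

## 3. Whose Recovery, and Which Resource?

Recoverability usually refers to the expert. Ross et al. (2011) bound the expert's disadvantage by a constant $u$, and Swamy et al. (2021) study a related condition for moment matching. Neither condition says that the learner can carry out the recovery. Espinosa-Dice et al. (2025) obtain efficient imitation under a policy completeness assumption, and ask for a refined notion of recoverability that accounts for misspecification. Viano et al. (2026) obtain an oracle-efficient algorithm from an interactive expert and a realizable value class, without confining the learner to a given $\Pi$.

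The closest lower bounds concern other resources or particular methods. Jia et al. (2023) and Krishnamurthy et al. (2025) bound the number of environment samples needed for agnostic policy search. The latter also give lower bounds for PSDP and conservative policy iteration. Chang et al. (2015) show that search by one-step deviations can take exponentially long. Rohatgi et al. (2025) show that next-token objectives amplify misspecification by the horizon, and they trade computation for smaller amplification in linear models. Rohatgi & Foster (2025) compare the power of regression oracles in reinforcement learning. These works do not determine the amplification as a function of recovery time.

We borrow several tools:

- Oracle lower bounds with a hidden good element are familiar from Hazan & Koren (2016).
- Our MDPs are variants of the standard combination lock, and we hide the solution by linear secret sharing (Shamir, 1979).
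- Covering all low-error policies by a sparse mixture comes from contextual bandits (Dudík et al., 2011; Agarwal et al., 2014).
- Using disagreement to detect departures from the demonstrations is due to Brantley et al. (2020).

## 4. The Spectrum of Recovery

Define
$$E(k,h)=\sum_{i\ge1}\max\{k-ih,\,0\}.$$

| Recovery | Deployment | Optimal multiple of $T\epsilon$ | Case $h=1$ |
|---|---|---|---|
| in state | in class | $A^{E(k,h)}$ | $A^{k(k-1)/2}$ |
| in state | ensemble | $A^{k-h}$ | $A^{k-1}$ |
| in moments | either | $T$ | $T$ |

*Table 1. The three regimes for $h<k$ and large $A$, up to factors depending only on $k$. Every entry is capped at $\min\{T,1/\epsilon\}$.*

In this section $1\le h<k$, and $Q\ge1$ bounds the number of oracle calls. The lower bounds hold even if the reduction is given the MDP, the cost and the entire expert policy. Neither an interactive expert nor additional data can evade them.

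### 4.1 State Recovery, Deployed in Class

**Theorem 3.** *Let $q\ge\binom{k-1}{h-1}$ be prime and let $A\ge kq$. For every $h$-step reduction that deploys in class, there is an instance that is $(k,\epsilon)$-recoverable in state, with $|\Pi|\le17k^3Q$, on which with probability at least $3/4$*
$$J(\hat\pi)-J(\pi^*)\ge\frac T{64}\min\{1,\ T\epsilon,\ q^{E(k,h)}\epsilon\}.$$

*Proof.* See Appendix A.2. ∎

For example, take $h=1$, $q=2$ and $A=2k$. Once $k\ge1+\sqrt{2\log_2T}$, no such reduction improves on the guarantee of BC by more than a constant.

The dependence on $Q$ is optimal up to the factor $17k^3$. By penalizing policies it has already seen, a reduction can list the class in $|\Pi|$ calls. It can then simulate a $k$-step oracle and obtain regret $O(kT\epsilon)$ from Theorem 6 below.

### 4.2 State Recovery, Deployed as an Ensemble

**Theorem 4.** *Let $q$ be a prime with $k\le q\le A$. For every $h$-step reduction, there is an instance that is $(k,\epsilon)$-recoverable in state, with $|\Pi|\le17k^3Q$, on which with probability at least $3/4$*
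$$J(\hat\pi)-J(\pi^*)\ge\frac T{64}\min\{1,\ T\epsilon,\ q^{k-h}\epsilon\}.$$

*Proof.* See Appendix A.3. ∎

### 4.3 Moment Recovery

Theorem 2 needs only the moments to recover. That conclusion fails as soon as recovery takes longer than the lookahead.

**Theorem 5.** *Let $A\ge10k$ and $T\ge4k$. For every $h$-step reduction, there is an instance with $|\Pi|\le17k^3Q$ such that:*

1. *It is $(k,\epsilon)$-recoverable in moments, $\mathcal F$ contains the cost and the expert's value functions, and $\epsilon_{\rm be}=0$.*
2. *Some sequence of policies in $\Pi$ has regret at most $kT\epsilon$.*
3. *With probability at least $3/4$, the reduction has regret at least $\frac T{24}\min\{1,T\epsilon\}$.*

*Proof.* See Appendix A.4. ∎

In particular, Theorem 2 has no two-step analogue for any algorithm that trains a limited number of policies one at a time, whatever losses it uses.

## 5. Approach

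We now match Theorems 3 and 4. In this section $1\le h\le k$, and the algorithms do not need the cost or an interactive expert.

### 5.1 Cover, Then Match

Let $\beta_t$ minimize $\ell_t$. Recoverability gives $\ell_t(\beta_t)\le\epsilon$. For a tuple $\boldsymbol\pi$ assigned to consecutive time steps, let $\ell(\boldsymbol\pi)$ be the sum of its held-out errors.

> **Algorithm 1.** Divide time into blocks of $k$ steps, and play $\beta_t$ on any steps left at the end. For each block in order, starting at time $t$:
>
> 1. Roll in the earlier blocks to obtain the state distribution $\rho$. Let $\mu$ be the normalized positive part of $\rho-\rho_t^*$, or any distribution if that part is zero.
> 2. **Cover.** Use $\mu$ to build a controller for the first $k-h$ steps, as in Section 5.2 or 5.3.
> 3. **Match.** For the last $h$ steps, choose the tuple that minimizes the TV distance to $\rho^*_{t+k}$ at the end of the block, subject to $\ell(\boldsymbol\pi)\le h\epsilon$.

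Step 3 is one oracle call, with a large penalty for violating the constraint. Step 2 uses the following routine.

> **Cover$(\nu,R,b,\eta)$.** The inputs are a probability measure $\nu$, an event $R(\boldsymbol\pi)$ for each tuple, and numbers $b,\eta>0$. Start with $K=\emptyset$, and write $R(K)=\bigcup_{\boldsymbol\pi\in K}R(\boldsymbol\pi)$. Call the oracle to maximize
> $$\nu\big(R(\boldsymbol\pi)\setminus R(K)\big)-\eta\,\ell(\boldsymbol\pi)/b.$$
> If the maximum exceeds $\eta$, add the maximizer to $K$ and repeat. Otherwise return $K$.

### 5.2 Staying in the Class

Let $n_1<\dots<n_m$ be the positive numbers of the form $k-ih$ with $i\ge1$, and let $n_0=0$. Thus $m=\lceil k/h\rceil-1$ and $\sum_r n_r=E(k,h)$. Segment $r$ consists of steps $n_{r-1}+1,\dots,n_r$ of the block. Its length is at most $h$.

Let $\nu_r$ be the law of the states and actions in segment $r$ when the block starts from $\mu$ and all actions are uniform. Let $R(\boldsymbol\pi)$ be the set of segment paths on which $\boldsymbol\pi$ would choose every recorded action. Compute
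$$K_r=\mathrm{Cover}\big(\nu_r,R,(n_r-n_{r-1})\epsilon,\eta_r\big),\qquad \eta_r=\frac1{4kA^{n_r}}.$$
Independently for each segment, play each tuple of $K_r$ with probability $\eta_r$. With the remaining probability, play the BC policies.

**Theorem 6.** *If the instance is $(k,\epsilon)$-recoverable in state, this reduction makes at most $6kA^{k-h}T$ calls, deploys in class, and satisfies*
$$J(\hat\pi)\le J(\pi^*)+3(4k)^{\lceil k/h\rceil}A^{E(k,h)}\,T\epsilon.$$

*Proof.* See Appendix A.6. ∎

### 5.3 Adding One Bit of Memory

For each step $j\le k-h$, let $\nu_j$ be the state distribution after following BC for $j-1$ steps from $\mu$. Let $R(\pi)$ be the set of states where $\pi$ disagrees with the BC policy of step $j$. Compute
$$K_j=\mathrm{Cover}\big(\nu_j,R,\epsilon,1/(4k)\big).$$

The controller keeps a latch that is off at the start of each block. At step $j\le k-h$, it first turns the latch on if some member of $K_j$ disagrees with BC. It then plays a uniform action if the latch is on, and the BC action otherwise.

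**Theorem 7.** *If the instance is $(k,\epsilon)$-recoverable in state, this reduction makes at most $6kT$ calls, deploys an ensemble, and satisfies*
$$J(\hat\pi)\le J(\pi^*)+12k^2A^{k-h}\,T\epsilon.$$

*Proof.* See Appendix A.7. ∎

**Corollary 5.1.** *Let $h<k$ and $A\ge k2^k$, and fix any budget $Q\ge6kA^{k-h}T$. Over instances that are $(k,\epsilon)$-recoverable in state, the minimax expected regret of $h$-step reductions is*
$$\Theta_k\big(T\min\{1,T\epsilon,A^{E(k,h)}\epsilon\}\big)\ \text{ in class},\qquad \Theta_k\big(T\min\{1,T\epsilon,A^{k-h}\epsilon\}\big)\ \text{ for ensembles}.$$

*Proof.* Theorems 1, 6 and 7 give the upper bounds. By Bertrand's postulate, we can apply Theorem 3 with a prime in $(A/(2k),A/k]$ and Theorem 4 with a prime in $(A/2,A]$. The expert has zero cost in those instances, so regret is nonnegative and the lower bounds pass to expectations. ∎

## 6. The Hard Instances

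All three lower bounds use one template, in which the learner's recent actions are part of the state.

**The MDP.** A *lock* has a finite set of seeds. Each seed $\zeta$ has a *key*, which is an action, and a set $W(\zeta)$ of *passwords*, which are words of $k$ actions.

There is one *home* state. A *lost* state holds $k$ seeds $\zeta_1,\dots,\zeta_k$, from newest to oldest, and a record of the last $k-1$ actions, which may contain blanks. An *entry* state is a lost state whose record is entirely blank. Let $\rho^*$ put mass $1-\epsilon$ on home and spread mass $\epsilon$ uniformly over the entry states.

The initial distribution is $\rho^*$. A *reset* draws the next state from $\rho^*$. It occurs after:

- any action at home;
- the key of $\zeta_1$, played at an entry state;
- an action that extends the record to a password in $W(\zeta_k)$.

Otherwise the state *shifts*: the action is recorded, a fresh uniform seed enters, and the oldest seed and oldest record entry are dropped. The cost is $1$ at lost states other than entry states, and $0$ elsewhere.

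The expert plays the key at entry states and agrees with every policy in $\Pi$ at home. Hence $\rho_t^*=\rho^*$ for all $t$, $J(\pi^*)=0$, and every policy has held-out error at most $\epsilon$. In Locks I and II below, the expert's actions at the remaining states are arbitrary.

**The class.** Fix matrices $G_j\in\mathbb F_q^{d_j\times k}$ for $j=1,\dots,k$. We require them to be *$h$-wise independent*, meaning that the rows of any $h$ of them are jointly linearly independent. Each matrix $Y\in\mathbb F_q^{d_j\times n}$ will define a *depth-$j$* policy, which reads the seed $\zeta_j$.

Let $N=16khQ$. At each depth $j$, the class contains:

- $N$ *decoys*, with independent uniform matrices;
- one *planted* policy, with matrix $G_jX$, where a single uniform $X\in\mathbb F_q^{k\times n}$ is shared by all depths.

The MDP does not depend on these choices, and $|\Pi|\le k(N+1)\le17k^3Q$. If depths $1,\dots,k$ are played in order and no reset intervenes, they all read the same seed.

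**Lock I (Theorem 3).** Seeds are vectors $z\in\mathbb F_q^n$. The actions include the pairs $(j,v)\in[k]\times\mathbb F_q$, where $j$ is called the *stage*. A password is any word with stages $1,2,\dots,k$ in that order. The key is always $(2,0)$.

Let $d_j=\lceil j/h\rceil$. The last row of $G_j$ is the unit vector $e_j$, and its other rows are supported on the first $j-1$ coordinates. Lemma A.4 constructs such matrices.

A depth-$j$ policy computes $y=Y\zeta_j$ and lets $v_j$ be the last coordinate of $y$. It plays $(j,v_j)$ if the last $j-1$ actions have the form $(1,v_1),\dots,(j-1,v_{j-1})$ and
$$G_j(v_1,\dots,v_j,0,\dots,0)^\top=y. \tag{1}$$
Otherwise it plays $(1,0)$.

**Lock II (Theorem 4).** The actions include $\mathbb F_q$. Seeds are triples $(z,w,\kappa)\in\mathbb F_q^n\times\mathbb F_q^k\times\mathbb F_q$, and the key is $\kappa$. Let $d_j=1$ and
$$G_j=(1,j,\dots,j^{h-1},0,\dots,0).$$
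These rows are $h$-wise independent by the Vandermonde determinant. The passwords are
$$W=\{\,w+(G_1x,\dots,G_kx):x\in\mathbb F_q^k\,\},$$
a coset of size $q^h$. A depth-$j$ policy reads $(z,w)$ from $\zeta_j$ and plays $w_j+Yz$.

**Lock III (Theorem 5).** Start from Lock II and add a timer $\tau\in\{0,\dots,k\}$, which is zero at home and at entry states. Passwords no longer cause resets. On a shift, the timer becomes $0$ if the action is the key of $\zeta_1$ or completes a password. Otherwise it becomes $\min\{\tau+1,k\}$.

The cost is $\mathbf 1[\tau=k]$, and $\mathcal F$ consists of all $[0,1]$-valued functions of $\tau$. The expert plays the key at every lost state.

## 7. Discussion

One-step recoverability can be weakened, but its form matters. Recovery of moments gives a reduction no worst-case advantage over BC once it takes longer than the lookahead. Recovery of the state distribution gives regret linear in the horizon, with the exponents in Table 1.

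These exponents also compare two ways to improve a learner. For a six-step maneuver, training one policy at a time costs $A^{15}$. Training pairs jointly reduces this to $A^6$. Keeping one-at-a-time training and adding a disagreement latch reduces it to $A^5$.

The results have three limits. The lower bounds concern oracle access, and a particular class may have structure that another method can exploit. The upper bounds use exact distributions, so finite-sample versions would need to estimate $\mu$ and the TV loss. Finally, we have not determined the factors that depend only on $k$, or the rate for a fixed number of actions as $k$ grows.

## Appendix A

### A.1 Three Lemmas on Locks

**Lemma A.1** (The planted policies recover). *For every realization of the class, Locks I and II are $(k,\epsilon)$-recoverable in state, and Lock III is $(k,\epsilon)$-recoverable in moments.*

*Proof.* Play the planted policies in order of depth. From home, the first step is a reset. From a lost state, let $z$ be the vector in the newest seed and put $x=Xz$. Suppose no reset intervenes. In Lock I, step $j$ computes $y=G_jx$, so by induction it passes test (1) and plays $(j,x_j)$. In Locks II and III, step $j$ plays $w_j+G_jx$. In every case the $k$ actions form a password.

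Every policy satisfies $\mathrm{TV}(\rho^*P_\pi,\rho^*)\le\epsilon$, because every action at home causes a reset. Markov kernels do not increase TV. So, conditionally on the time of the first reset, the final distribution is within $k\epsilon$ of $\rho^*$.

In Locks I and II a reset always occurs, which proves the claim. In Lock III, a run without a reset ends with $\tau=0$. Thus the final timer is nonzero with probability at most $k\epsilon$, and this probability equals the moment distance to $\rho^*$. ∎

Give each member of the class an independent uniform tag in $[0,1]$. The oracle breaks ties between tuples lexicographically by their tags.

**Lemma A.2** (The planted policies stay hidden). *With probability at least $7/8$, the oracle returns only decoys.*

*Proof.* For $S\subseteq[k]$, let $\Pi_S$ consist of all the decoys and the planted policies with depths in $S$. Couple the runs of the reduction on these classes by using the same random coins. Stop each run after $Q$ calls.

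Suppose that the run on the full class returns a planted policy. Let $S$ be the set of planted depths in the first answer that contains one, so $1\le|S|\le h$. This answer and all earlier ones lie in $\Pi_S^h$. They are optimal in the full class, hence also in $\Pi_S$. The run on $\Pi_S$ therefore receives the same answers up to this point. In particular, one of its answers contains every planted policy of $\Pi_S$.

Now fix $S$ with $|S|\le h$. By $h$-wise independence, the matrices $G_jX$ for $j\in S$ are independent and uniform. Thus, in $\Pi_S$, each planted policy is exchangeable with the decoys of its depth. Condition on the coins and on the unordered set of tagged matrices at each depth. This determines the run, while the planted positions remain independent and uniform. A given answer contains all of them with probability at most $(h/N)^{|S|}$.

Summing over calls and sets bounds the failure probability by
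$$Q\big((1+h/N)^k-1\big)\le\frac{2Qkh}{N}=\frac18.\qquad∎$$

To analyze a deployed policy, condition on its being at some entry state at time $u$ and on the history before $u$. The seeds of that state are still independent and uniform. The *free run* continues from there with resets disabled. It agrees with the real run until the first reset.

**Lemma A.3** (Slow recovery is costly). *In Lock I or II, suppose that every free run plays the key at its first step with probability at most $1/2$, and completes a password at any given step with probability at most $1/\Lambda$. Then*
$$J(\hat\pi)\ge\frac T{64}\min\{1,T\epsilon,\Lambda\epsilon\}.$$

*Proof.* Let $r=\lceil\min\{\Lambda,T\}/4\rceil$. Since $T\ge k\ge2$, we have $r\le T/2$. The first action after an entry cannot complete a password. Hence the first $r$ actions cause no reset with probability at least $1/2-(r-1)/\Lambda\ge1/4$. When this happens, the next $r$ states each cost $1$.

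Let $p_u=\mathbb E\,c(s_u)$ and $J=\sum_up_u$. A state has zero cost exactly when it is a fresh draw from $\rho^*$. So time $u$ is an entry with probability $\epsilon(1-p_u)$. Costs charged to different entries are disjoint, which gives
$$J\ge\frac{r\epsilon}4\sum_{u\le T-r}(1-p_u)\ge\frac{r\epsilon}4\Big(\frac T2-J\Big).$$
Either $J\ge T/4$, or $J\ge r\epsilon T/16\ge T\epsilon\min\{\Lambda,T\}/64$. ∎

We will also use the fact that $r$ independent uniform vectors in $\mathbb F_q^n$ are linearly dependent with probability at most $\sum_{i<r}q^{i-n}\le q^{r-n}$.

### A.2 Proof of Theorem 3

**Lemma A.4.** *If $q\ge\binom{k-1}{h-1}$, there are $h$-wise independent matrices of the form required in Lock I.*

*Proof.* For $j\ge h$,
$$d_{j-h+1}+\dots+d_j=j. \tag{2}$$
Indeed, this holds for $j=h$, and increasing $j$ by one adds $d_{j+1}-d_{j+1-h}=1$.

We construct the matrices in order. For $j\le h$, take $G_j=e_j$. For $j>h$, consider each $S\subseteq[j-1]$ of size $h-1$, and let $V_S\subseteq\mathbb F_q^{j-1}$ be the span of the rows of the $G_i$ with $i\in S$. The $d_i$ are nondecreasing, so (2) gives $\dim V_S\le j-d_j$.

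Choose the first $d_j-1$ rows of $G_j$ one at a time. For every $S$, the new row must avoid the span of $V_S$ and the rows of $G_j$ already chosen. That span has dimension at most $(j-d_j)+(d_j-2)=j-2$. There are at most $q$ such subspaces and they all contain zero. Their union therefore has at most $1+q(q^{j-2}-1)<q^{j-1}$ elements, so a suitable row exists.

Finally append $e_j$, which is independent of all rows chosen so far. ∎

Use Lock I with $n=k^2+\lceil k\log_2N\rceil+3$. A choice of one decoy at each depth has at most $k^2$ rows in total. With probability at least $1-N^kq^{k^2-n}\ge7/8$, the rows of every such choice are linearly independent. Assume this event and the event of Lemma A.2. Both hold with probability at least $3/4$.

Fix any sequence of decoys and any free run. On a blank record every policy plays stage $1$, so the key is not played at the first step.

Let $y_t$ be the vector computed at time $t$. Policies that read the same seed at different times have different depths. Their rows are jointly independent, so their vectors $y_t$ are independent and uniform. Different seeds are independent. Hence all the $y_t$ in the free run are independent and uniform.

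The actions before time $t$ are functions of the earlier vectors. To play stage $j\ge2$ at time $t$, the policy must have depth $j$. By (1), the first $d_j-1$ coordinates of $y_t$ must also equal values determined by the earlier actions. Given the earlier vectors, this has probability at most $q^{-(d_j-1)}$.

By the chain rule, any given $k$ consecutive actions form a password with probability at most $q^{-\sum_j(d_j-1)}$. Moreover,
$$\sum_{j=1}^k(d_j-1)=\#\{(i,j):i\ge1,\ ih<j\le k\}=E(k,h).$$

Lemma A.3 with $\Lambda=q^{E(k,h)}$ now gives the claimed regret for every sequence of decoys, and so for every distribution over such sequences. By averaging, some fixed class and tags make the bound hold with probability at least $3/4$ over the reduction's coins. This instance is recoverable by Lemma A.1. ∎

### A.3 Proof of Theorem 4

Use Lock II with $n=kN+3$. With probability at least $7/8$, all $kN$ decoy rows are linearly independent. Assume this event and the event of Lemma A.2.

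For a seed $(z,w,\kappa)$, define its *advice* to be the list of values $w_j+Yz$ over all decoys $(j,Y)$. By linear independence, the advice is uniform given $(w,\kappa)$. It is therefore independent of $(w,\kappa)$.

The actions of an ensemble in a free run are functions of the advice of the run's seeds, the earlier history, and the controller's randomness. They are thus jointly independent of the masks $w$ and keys $\kappa$ of those seeds. At any given step,
$$\Pr[\text{the action is the key}]\le\frac1q,\qquad \Pr[\text{the action completes a password}]\le q^{h-k}. \tag{3}$$
The second bound holds because a fixed word belongs to a uniformly random coset of an $h$-dimensional subspace of $\mathbb F_q^k$ with probability at most $q^{h-k}$.

Apply Lemma A.3 with $\Lambda=q^{k-h}$, and fix the instance by averaging as before. ∎

### A.4 Proof of Theorem 5

Use Lock III with a prime $q\in[5k,A]$ and $n=kN+3$.

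*Claim 1.* Recoverability is Lemma A.1. From any state, the expert's action makes the next timer zero. So its value function at every time equals $c\in\mathcal F$. The backup of any $f\in\mathcal F$ is the constant $f(0)$, which also lies in $\mathcal F$. Hence $\epsilon_{\rm be}=0$.

*Claim 2.* Repeat the planted sequence in blocks of $k$ steps. Suppose an entry at time $u$ is not followed by a reset. The timer cannot equal $k$ before time $u+k$. It is zero at the end of the first full block, which occurs by time $u+2k-1$, and at the end of every later block. So the entry costs at most $k$ in total. The expected number of entries is at most $T\epsilon$.

*Claim 3.* Assume the two events from Appendix A.3. The proposals do not depend on the timer, so (3) still holds. Let $u$ be the first entry time. Then
$$\Pr[u\le\lceil T/2\rceil]\ge1-e^{-T\epsilon/2}\ge\tfrac13\min\{1,T\epsilon\}.$$

Condition on such a $u$. At least $T/2-k\ge T/4$ times $t$ satisfy $u+k\le t\le T$. The cost at such a time is $1$ unless the action at $u$ is the key, or one of the $k$ actions before $t$ is a key or completes a password. By (3), these events have total probability at most $(2k+1)/q\le1/2$.

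The regret is therefore at least $\frac13\min\{1,T\epsilon\}\cdot\frac T4\cdot\frac12$. Averaging fixes the instance. ∎

### A.5 Two Lemmas for Algorithm 1

**Lemma A.5** (Covering). *Cover makes $|K|+1$ calls and returns a set with*
$$|K|\le1/\eta,\qquad\sum_{\boldsymbol\pi\in K}\ell(\boldsymbol\pi)\le b/\eta.$$
*Every tuple with $\ell(\boldsymbol\pi)\le b$ satisfies $\nu(R(\boldsymbol\pi)\setminus R(K))\le2\eta$.*

*Proof.* Each added tuple covers new mass greater than $\eta+\eta\ell(\boldsymbol\pi)/b$. These masses sum to at most $1$, which gives the first two bounds. The last bound follows from the stopping rule. ∎

Fix a block that starts at time $t$ with distribution $\rho$. Let $\boldsymbol\pi^\circ$ be a recovery sequence for $\rho$ from Definition 2.1. The *hybrid* controller follows step 2 of Algorithm 1 and then plays the last $h$ policies of $\boldsymbol\pi^\circ$. The *deviation* of a controller is the probability that it disagrees with the expert somewhere in the block when it is fed the states of an expert trajectory.

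**Lemma A.6** (Contraction). *Suppose there are $D\ge k\epsilon$ and $\lambda\in(0,1]$ such that, in every block:*

*(a) The controller of step 2, followed by any tuple with $\ell\le h\epsilon$, has deviation at most $D$.*

*(b) Starting from $\mu$, some set $\mathcal G$ of trajectories has probability at least $1/2$ under $\boldsymbol\pi^\circ$, and each of its members is at least $\lambda$ times as likely under the hybrid as under $\boldsymbol\pi^\circ$.*

*Then Algorithm 1 has regret at most $T\big(2(D+2k\epsilon)/\lambda+D\big)$.*

*Proof.* Let $\delta=\mathrm{TV}(\rho,\rho_t^*)$. Write $\rho=\gamma+\delta\mu$, where $\gamma=\min\{\rho,\rho^*_t\}$. Let $M$, $M^\circ$ and $M^*$ be the $k$-step kernels of the hybrid, of $\boldsymbol\pi^\circ$ and of the expert. Let $\sigma$ be the measure of final states under $\boldsymbol\pi^\circ$ started from $\delta\mu$, restricted to trajectories in $\mathcal G$. By (b), $\sigma$ has mass at least $\delta/2$, and
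$$\lambda\sigma\le\delta\mu M,\qquad\lambda\sigma\le\delta\mu M^\circ.$$

Write $\|x\|_+$ for the mass of the positive part of a signed measure. This quantity is monotone and subadditive. Decompose
$$\rho M-\rho^*_{t+k}=\gamma(M-M^*)+\gamma(M^*-M^\circ)+(\gamma M^\circ+\lambda\sigma-\rho^*_{t+k})+(\delta\mu M-\lambda\sigma).$$
We bound $\|\cdot\|_+$ for each term.

- For the first two terms, couple each controller with the expert until they first disagree. Since $\gamma\le\rho_t^*$, these terms contribute at most $D$ and $k\epsilon$.
- The third term is pointwise at most $\rho M^\circ-\rho^*_{t+k}$. It contributes at most $k\epsilon$ by recoverability.
- The fourth term is a nonnegative measure of mass at most $\delta-\lambda\delta/2$.

The last $h$ policies of $\boldsymbol\pi^\circ$ are feasible in step 3, so Algorithm 1 does at least as well as the hybrid. The distance at the start of the next block therefore satisfies
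$$\delta'\le(1-\lambda/2)\delta+D+2k\epsilon.$$
Initially $\delta=0$. By induction, $\delta\le\Delta:=2(D+2k\epsilon)/\lambda$ at every block boundary.

Inside a block, couple the initial state with the expert's and apply (a). This bounds the distance by $\Delta+D$ at each step. The same bound holds on the leftover BC steps, since $D\ge k\epsilon$. Costs lie in $[0,1]$, so the regret is at most the sum of these distances. ∎

### A.6 Proof of Theorem 6

By Lemma A.5, $\eta_r|K_r|\le1$, so the mixtures are well defined.

*Condition (a).* On segment $r$, the tuples in $K_r$ contribute expected held-out error at most
$$\eta_r\sum_{\boldsymbol\pi\in K_r}\ell(\boldsymbol\pi)\le(n_r-n_{r-1})\epsilon.$$
BC contributes at most the same amount. Including the last $h$ steps, we may take $D=2k\epsilon$.

*Condition (b).* Let $\mathcal G$ consist of the trajectories of $\boldsymbol\pi^\circ$ whose $r$-th segment lies in $R(K_r)$ for every $r$. A path of $n_r$ steps is at most $A^{n_r}$ times as likely under $\boldsymbol\pi^\circ$ as under uniform actions. The path of $\boldsymbol\pi^\circ$ on segment $r$ always lies in the event $R(\cdot)$ of its own policies for that segment. Those policies meet the error budget, so by Lemma A.5 the segment is uncovered with probability at most
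$$A^{n_r}\cdot2\eta_r=\frac1{2k}.$$
A union bound shows that $\mathcal G$ has probability at least $1/2$.

For a trajectory in $\mathcal G$, every segment has a tuple in $K_r$ that reproduces its actions. The hybrid draws all of these tuples with probability at least
$$\lambda=\prod_{r=1}^m\eta_r=(4k)^{-m}A^{-E(k,h)}.$$

Lemma A.6 gives regret at most $10kT\epsilon/\lambda\le3(4k)^{m+1}A^{E(k,h)}T\epsilon$.

BC uses $T$ calls, and each block uses at most $k(4kA^{k-h}+1)$ more. The total is at most $6kA^{k-h}T$. ∎

### A.7 Proof of Theorem 7

*Condition (a).* Suppose that BC and all members of each $K_j$ agree with the expert at their respective steps. Then the latch stays off, and the controller agrees with the expert for the first $k-h$ steps. By Lemma A.5, the deviation is at most
$$(k-h)(\epsilon+4k\epsilon)+h\epsilon\le(4k^2-3k)\epsilon=:D.$$

*Condition (b).* Call a trajectory of $\boldsymbol\pi^\circ$ *bad* if it first departs from BC at a step $j\le k-h$, in a state outside $R(K_j)$. Up to that state it has the same probability as under BC. So the probability of being bad at step $j$ is at most
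$$\nu_j\big(R(\pi_j^\circ)\setminus R(K_j)\big)\le\frac1{2k}.$$

Let $\mathcal G$ be the set of trajectories of $\boldsymbol\pi^\circ$ that are not bad. It has probability at least $1/2$. Along a trajectory in $\mathcal G$, the latch is on at every step $j\le k-h$ where $\boldsymbol\pi^\circ$ departs from BC. The controller therefore reproduces each of the first $k-h$ actions with probability at least $1/A$, and we may take $\lambda=A^{-(k-h)}$.

Since $D+2k\epsilon\le4k^2\epsilon$, Lemma A.6 gives regret at most $12k^2A^{k-h}T\epsilon$.

BC uses $T$ calls, and each block uses at most $k(4k+1)$ more. The total is at most $6kT$. ∎
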